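# Integer Power Laws for the Throughput Lost to a Finite Fleet in On-Demand Urban Air Mobility Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Urban Air Mobility (UAM) network can lose throughput because its fleet is too small to sustain the most efficient conflict-free takeoff patterns. In this paper, we ask how fast this loss vanishes as the fleet grows. We fix the demand proportions and a network with $n$ vertiports, at most one route per ordered pair of vertiports, deterministic flight and turnaround times, and unlimited parking. We then consider the best throughput achievable with $N$ vehicles. We show that either a finite fleet attains the limiting throughput, or the loss is asymptotic to $cN^{-k}$, where $c>0$ and $k$ is a positive integer. The exponent is at most $(n-1)^3$. It is at most $n-1$ if the positive demand rates are rationally independent, in particular if only one origin-destination pair has demand. For $n\ge3$, we construct networks with every exponent up to $(n-2)^3$, and with exponent $n-2$ under a single demand. Both bounds are therefore sharp to within one vertiport.

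## I. Introduction

The demand that an Urban Air Mobility (UAM) system can serve is limited by its airspace and by its fleet. These limits interact. A takeoff pattern that uses the airspace well may drain a vertiport, and changing patterns may leave sectors unused. A larger fleet makes such changes less frequent. The purpose of this paper is to determine how the resulting gain depends on the fleet size.

Our setting is the takeoff scheduling model of Pooladsanj, Savla, and Ioannou [1]. They give an inner estimate of the throughput of their VertiSync policy for reversible networks, and an outer estimate that ignores the fleet. The two agree for symmetric networks with enough vehicles. For a non-symmetric service vector, the inner estimate has a correction of order $1/N$, where $N$ is the fleet size, and retains a factor of two in the limit. Fleet sizing for UAM has also been studied by simulation [2]. These works do not determine how the optimal throughput of a given network approaches its limit. One might guess from [1] that the loss either disappears or is of order $1/N$.

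Large-fleet rates are better understood for ground vehicle sharing, where unserved customers leave and vehicles do not obstruct each other. With $n$ locations and no travel times, static policies achieve a fraction $N/(N+n-1)$ of the optimum [3], [4], and tight guarantees with travel times are now known [5]. Under a resource pooling condition, state-dependent assignment makes the loss exponentially small [6]. Those losses come from random demand. The loss considered here comes from conflicts between flights, and persists even when passengers wait.

The closest mathematical results concern vector addition systems with states, that is, finite automata with counters. For a class that includes the terminating systems whose counters have a conserved sum, Brázdil et al. [7] show that the longest run from counters of size $N$ has length $\Theta(N^k)$. Here $k$ is an integer no larger than the number of counters. They also find the leading constant when $k=1$. Zuleger [8] extends the integrality of $k$ to all systems of polynomial complexity. Our vertiports act as counters, but we optimize a long-run rate subject to several simultaneous demands. We find that the exponent can then be cubic in the number of counters, although their sum is conserved, and that a leading constant exists for every exponent.

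For the model of Section II, our contributions are the following:

1. We give a cut condition that determines, up to a factor depending on the network, the fleet needed to sustain any prescribed use of the airspace.
2. We prove that the loss is eventually zero or asymptotic to $cN^{-k}$ for an integer $k\ge1$. No symmetry or reversibility is assumed.
3. We show that the largest exponent with $n\ge3$ vertiports lies between $(n-2)^3$ and $(n-1)^3$, and between $n-2$ and $n-1$ when one pair has demand.

Section II describes the model. Section III states the general results, Section IV gives the constructions, and Section V concludes. The theorems are proved in the appendices.

## II. Problem Formulation

We write $[m]=\{1,\dots,m\}$, and $|x|$ for the sum of the entries of a non-negative vector $x$. Vector inequalities hold entry by entry. Constants in asymptotic notation may depend on the network and the demand, but not on $N$.

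### A. Network Structure

The network has a set $V$ of $n\ge2$ vertiports and a set $P$ of Origin-Destination (O-D) pairs of distinct vertiports. The directed graph $(V,P)$ is strongly connected. Each $p\in P$ has one route, also denoted by $p$, which is a sequence of distinct airspace sectors. Different routes may share sectors. There are $N\ge1$ identical vehicles, all initially parked, and parking is unlimited.

### B. Operational Constraints

Time is discrete. A *flight* $(p,t)$ takes off at step $t$, occupies the $i$-th sector of $p$ at step $t+i$, and lands after the last sector. Its vehicle is ready again after a fixed turnaround time. This time includes recharging, so we do not track battery levels.

A *timetable* is a set of flights. It is *conflict-free* if no sector ever holds two vehicles and the vertipad separations of [1] hold. These reserve a vertipad for $k_\tau$ steps for each takeoff or landing. Our general results use only the following properties, so further rules, such as head-on separation, may be added.

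**Assumption 1.** A single flight is conflict-free. Shifting a conflict-free timetable in time, or deleting flights from it, leaves it conflict-free. There is an integer $W\ge1$ such that:

- a timetable is conflict-free whenever the flights taking off in each window of $W+1$ steps are conflict-free;
- every vehicle is ready within $W$ steps of its takeoff.

### C. Demand and Performance Metric

Fix a *demand pattern* $\lambda\in\mathbb R_+^P\setminus\{0\}$. At intensity $\theta$, requests for pair $p$ arrive as a Bernoulli process of rate $\theta\lambda_p$, independently across pairs, and wait in a queue. A flight carries one request or travels empty. A policy schedules conflict-free flights using ready vehicles, and may know the arrival rates.

As in [1], the network is *under-saturated* if all expected queue lengths stay bounded. We define

$$\theta_N(\lambda)=\sup\{\theta:\text{some policy with $N$ vehicles keeps the network under-saturated}\}.$$

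This sequence is bounded, and it is non-decreasing because an extra vehicle can stay parked. Let $\theta_\infty(\lambda)$ be its limit. We call $\theta_\infty-\theta_N$ the *throughput loss*.

## III. Throughput of a Finite Fleet

### A. Airspace and Configuration Graphs

We encode timetables as walks, as is done for wireless links with propagation delays in [9]. The *airspace graph* $G=(S,E)$ has a state for each conflict-free list of the takeoffs in $W$ consecutive steps. Each conflict-free list $e$ for $W+1$ steps is an edge from its first $W$ steps, $e^-$, to its last $W$ steps, $e^+$. Let $r_e\in\{0,1\}^P$ indicate the takeoffs in the last step of $e$. A step without takeoffs is *idle*.

Let $Y_v$ count the vehicles that are at vertiport $v$ or bound for it. Edge $e$ changes $Y$ by $\delta_e\in\mathbb Z^V$, where $\delta_{e,v}$ is the number of takeoffs in $r_e$ toward $v$ minus the number from $v$.

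The *configuration graph* $G_N$ has nodes $(s,Y)$, where $s\in S$ and $Y$ is a non-negative integer vector with $|Y|=N$. It has an arc from $(e^-,Y)$ to $(e^+,Y+\delta_e)$ if each $Y_v$ is at least the number of takeoffs from $v$ in $r_e$ plus the number of flights to $v$ in $e^-$ whose vehicles are not yet ready. In particular, the arc exists whenever

$$Y_v\ge B:=(W+1)|P|\qquad\text{for all }v\in V. \tag{1}$$

A *circulation* is a non-negative weighting of arcs with equal inflow and outflow at every node. For a circulation $\mu$ on $G_N$, this reads

$$\sum_{e:\,e^-=s}\mu_e(Y)=\sum_{e:\,e^+=s}\mu_e(Y-\delta_e)\qquad\text{for all }s,Y. \tag{2}$$

The totals $x_e=\sum_Y\mu_e(Y)$ form a circulation on $G$. Let $M_N$ be the polyhedral cone of all such $x$. With $r(x)=\sum_ex_er_e$, put

$$\rho_N(\lambda)=\min\{|x|:x\in M_N,\ r(x)\ge\lambda\},\qquad \rho_\infty=\lim_{N\to\infty}\rho_N .$$

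A *tour* is a closed walk in $G_N$ that visits the empty airspace state. Its *count vector* lists its number of flights on each route. The following lemma is routine.

**Lemma 1.** *The value $\rho_N(\lambda)$ is the infimum of $T/A$ over all $A>0$ and all tours with length $T$ and count vector at least $A\lambda$. Moreover, $\theta_N=1/\rho_N$.*

*Proof.* See Appendix I. ∎

### B. A Cut Condition for the Fleet Size

The graph $G_N$ grows with $N$. We now replace it by a fixed number of inequalities. For a circulation $x$ on $G$ and $U\subseteq S$, let

$$\delta(x,U)=\sum_{e^-\in U}x_e\delta_e,\qquad x(\partial U)=\sum_{e^-\in U,\ e^+\notin U}x_e .$$

Their ratio is the mean change in the vehicle distribution during one visit to $U$. For $R\ge1$, let $K_R$ be the cone of circulations on $G$ satisfying

$$\|\delta(x,U)\|_\infty\le R\,x(\partial U)\qquad\text{for all }U\subseteq S.$$

**Theorem 1.** *Under Assumption 1, $M_N\subseteq K_N$ for every $N$. There is a constant $\gamma$, depending only on the network, such that $K_{N/\gamma}\subseteq M_N$ for every $N\ge\gamma$.*

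*Proof.* See Appendix II. ∎

### C. The Fleet Exponent

Our main result is the following.

**Theorem 2.** *For every network satisfying Assumption 1 and every demand pattern $\lambda$, exactly one of the following holds:*

1. *$\theta_N=\theta_\infty$ for all sufficiently large $N$.*
2. *There are an integer $k\ge1$ and a real number $c>0$ such that*
$$\lim_{N\to\infty}N^k(\theta_\infty-\theta_N)=c.$$

*Proof.* See Appendix III. ∎

In the second case, we call $k$ the *fleet exponent*. The smallest fleet with loss at most $\epsilon$ is then asymptotic to $(c/\epsilon)^{1/k}$ as $\epsilon\to0$.

**Remark 1.** For rational $\lambda$, one can decide which case holds and compute $k$ by examining the finitely many bases of the linear program (4) in Appendix III. Our proof gives no formula for $c$.

**Example 1.** Consider the example in [1] of two vertiports joined by one two-way route, with $\lambda=(1,1)$. Takeoffs in the same direction must be at least 10 steps apart. We allow 16 steps for a flight and 10 for landing and turnaround, and require opposite takeoffs to be at least 26 steps apart. A run of $j$ takeoffs in one direction then needs $10j+16$ steps, and $j\le N$. Runs of length $N$ are optimal, so $\theta_N=N/(20N+32)$, $k=1$, and $c=0.08$. For $N=32$ we get $\theta_N=1/21$, whereas the estimates in [1] give $1/42$ and $1/20$.

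### D. Fundamental Limit on the Exponent

**Theorem 3.** *In the second case of Theorem 2, let $\Lambda=\{p:\lambda_p>0\}$. Then*

$$k\le(n-1)\min\{|\Lambda|,\ |P|-n+1\}\le(n-1)^3 .$$

*If the numbers $\lambda_p$, $p\in\Lambda$, are linearly independent over $\mathbb Q$, then $k\le n-1$.*

*Proof.* See Appendix IV. ∎

The last statement covers almost every demand pattern with a given support. Theorems 2 and 3 also have the following immediate consequence, which excludes the exponential decay found in [6].

**Corollary 1.** *If the throughput loss is $o(N^{-(n-1)^3})$, then it is zero for some finite fleet.*

## IV. Networks with a Prescribed Exponent

### A. Prescribing the Conflicts

Our constructions use only route crossings.

**Lemma 2.** *Let $(V,P)$ be strongly connected, and let $F$ be a finite set of triples $(p,q,j)$ with $p\ne q$ in $P$ and integer $j\ge1$. There is a network on $(V,P)$ in which a timetable is conflict-free exactly when it has at most one takeoff per step and contains no flights $(p,t)$ and $(q,t+j)$ with $(p,q,j)\in F$.*

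*Proof.* List the triples as $(p_i,q_i,j_i)$, and let the integer $h$ exceed every $j_i$. Give every route $3+|F|h$ sectors. Routes with the same origin share their first sector, routes with the same destination share their last sector, and all routes share their second sector. This forbids exactly the simultaneous takeoffs.

With $b_i=3+(i-1)h$, identify sector $b_i+j_i$ of $p_i$ with sector $b_i$ of $q_i$. Two flights meet there exactly when the one on $q_i$ takes off $j_i$ steps after the one on $p_i$. All other sectors are private. At most one takeoff and one landing occur per step, so $2k_\tau$ vertipads per vertiport make the vertipad constraints redundant. ∎

### B. A Single Demand

Given $k\ge1$, take vertiports $u,w,1,\dots,k$ and routes

$$p=(u,w),\qquad g_i=(w,i),\qquad h_i=(i,u),\qquad i\in[k].$$

Only $p$ has demand, with $\lambda_p=1$, so vehicles return empty through one of $k$ intermediate vertiports. We use Lemma 2 to impose one rule: a takeoff in the step after $h_i$ must be on $h_i$ or $g_{i+1}$. For $i=k$, it must be on $h_k$.

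**Theorem 4.** *For this network, which has $k+2$ vertiports,*

$$\theta_N=\frac13-\Big(\frac{k!}{9}+o(1)\Big)N^{-k}.$$

*Proof.* See Appendix V. ∎

The parked vehicles behave like the digits of an odometer. Emptying vertiport $i$ wastes no step if one vehicle is carried to vertiport $i+1$, and a step is lost only when the last digit is reset. Such nested counting is also the familiar source of polynomially long runs in [7].

### C. Several Demands

Several demands allow odometers to be chained. Resetting one odometer wastes no step, but slightly distorts the mix of trips served. A second odometer, which reuses the same vertiports, corrects this distortion and creates a much smaller one, and so on. The exponents add.

**Theorem 5.** *For every $n\ge3$ and every integer $k$ with $1\le k\le(n-2)^3$, there are a network with $n$ vertiports and a demand pattern whose fleet exponent is $k$.*

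*Proof.* See Appendix VI. ∎

## V. Conclusion

In this paper, we showed that, with fixed routes, deterministic flight and turnaround times, and unlimited parking, the throughput loss of a UAM network either vanishes for a finite fleet or follows an integer power law. The largest possible exponent is $(1+o(1))n^3$. We did not determine its exact value between $(n-2)^3$ and $(n-1)^3$. Our extremal networks are artificial, and it would be useful to know which exponents occur in realistic corridor layouts. Another open question is whether the constant $c$ can be computed.

## Appendix I. Proof of Lemma 1

One vehicle can traverse every route and return, pausing between flights. Hence $\rho_N$ is finite. A tour with count vector at least $A\lambda$, weighted by $1/A$, gives $\rho_N\le T/A$.

Conversely, decompose an optimal circulation into simple cycles $C$ with weights $z_C$. For each $C$ in turn, ferry the vehicles one at a time to the distribution at one of its nodes. Then perform the takeoffs of $\lceil Az_C\rceil$ rounds of $C$, and idle for $W$ steps. Starting from an empty airspace is feasible, because the absence of earlier flights only frees sectors and vehicles. Finally, restore the initial distribution. For fixed $N$, this tour has length $A\rho_N+O(1)$ as $A\to\infty$.

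If $\theta\rho_N<1$, choose a tour with $\theta T<A$ and repeat it forever. For $\lambda_p>0$, it offers $f_p>T\theta\lambda_p$ flights on $p$. Over one tour, the queue $Q_p$ changes to at most $(Q_p-f_p)^+$ plus the new arrivals. These are bounded, independent across tours, and have mean below $f_p$. The expected queue length therefore stays bounded.

Conversely, any policy generates a walk in the finite graph $G_N$. Its expected arc frequencies converge, along a subsequence, to a circulation of total weight one. If the expected queues stay bounded, its totals satisfy $r(x)\ge\theta\lambda$. Hence $\theta\rho_N\le1$. ∎

## Appendix II. Proof of Theorem 1

Let $\mu$ be a circulation on $G_N$ with totals $x$. The increments of the function $(s,Y)\mapsto\mathbf 1_U(s)Y_v$, weighted by $\mu$, sum to zero. Rearranging gives

$$\delta_v(x,U)=\sum_{e\text{ leaves }U}\sum_Y\mu_e(Y)(Y_v+\delta_{e,v})-\sum_{e\text{ enters }U}\sum_Y\mu_e(Y)(Y_v+\delta_{e,v}).$$

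Both sums lie in $[0,Nx(\partial U)]$. Thus $M_N\subseteq K_N$.

For the other inclusion, let

$$H=(|E|+1)(|P|+|S|),\qquad \gamma=n(H+B+1),\qquad R=N/\gamma\ge1,$$

and let $x\in K_R$. The support of a circulation is a disjoint union of strongly connected components, and the restriction of $x$ to each belongs to $K_R$. Since $M_N$ is a convex cone, we may assume there is one component, and we work within it. We use the potential argument for rotor walks of Holroyd and Propp [10], after bounding the potential by the cut condition.

*Step 1: a bounded potential.* Put $\pi_s=\sum_{e^-=s}x_e$ and $q_e=x_e/\pi_{e^-}$. The probabilities $q_e$ define an irreducible Markov chain with stationary measure $\pi$. The cut condition for $U=S$ gives $\sum_ex_e\delta_e=0$. Therefore the Poisson equation

$$\sum_{e^-=s}q_e\xi_e=0\ \text{ for all }s,\qquad\text{where }\xi_e=\delta_e+\phi(e^+)-\phi(e^-), \tag{3}$$

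has a solution $\phi$ with values in $\mathbb R^V$.

Let $\alpha<\beta$ be consecutive values of $\phi_v$, and let $U=\{s:\phi_v(s)\ge\beta\}$. Multiply (3) by $\pi_s$, sum over $s\in U$, and use flow conservation. This gives

$$\delta_v(x,U)=\sum_{e\text{ enters }U}x_e\phi_v(e^+)-\sum_{e\text{ leaves }U}x_e\phi_v(e^+)\ge(\beta-\alpha)\,x(\partial U).$$

Since $x(\partial U)>0$, we get $\beta-\alpha\le R$. Hence $\phi_v$ varies by at most $|S|R$, and $\|\xi_e\|_\infty\le(|P|+|S|)R$.

*Step 2: a deterministic walk.* For any finite probability vector $(q_e)$, there is an infinite sequence in which, for all $e$ and $j$, the number of occurrences of $e$ among the first $j$ terms is within $1$ of $jq_e$ [10, Proposition 11]. At each state, let a walk choose its successive outgoing edges from such a sequence.

Suppose that in its first $t$ steps the walk uses edge $e$ exactly $m_e$ times and departs from state $s$ exactly $m_s$ times. By (3),

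$$\sum_em_e\delta_e=\sum_e(m_e-q_em_{e^-})\,\xi_e+\phi(s_0)-\phi(s_t).$$

Every entry of this vector is at most $HR$ in absolute value. Start with at least $\lfloor N/n\rfloor\ge HR+B$ vehicles assigned to each vertiport. Then (1) holds forever, so the walk lifts to $G_N$.

A subsequential limit of its arc frequencies is a circulation on $G_N$. Its totals $x'$ leave each state in the proportions $q_e$. By uniqueness of the stationary distribution, $x'=x/|x|$. Thus $x\in M_N$. ∎

## Appendix III. Proof of Theorem 2

Since $\theta_\infty-\theta_N=(\rho_N-\rho_\infty)/(\rho_N\rho_\infty)$, it suffices to prove the statement for $\rho_N-\rho_\infty$.

### A. The Exponent

We use a standard fact about parametric linear programs [11]. Suppose that the data of a Linear Program (LP) in standard form are rational functions of $R$, and that an optimum exists for all large $R$. Then one basis is optimal for all large $R$. Indeed, optimality of each of the finitely many bases is decided by the signs of finitely many rational functions. In particular, the optimal value is eventually a rational function of $R$.

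Apply this to

$$\sigma_R(\lambda)=\min\{|x|:x\in K_R,\ r(x)\ge\lambda\}. \tag{4}$$

Theorem 1 gives $\sigma_N\le\rho_N\le\sigma_{N/\gamma}$, so $\sigma_R$ decreases to $\rho_\infty$. Hence $\sigma_R-\rho_\infty$ is eventually zero or is $\Theta(R^{-k})$ for an integer $k\ge1$. The same then holds for $\rho_N-\rho_\infty$. It remains to show, in the second case, that $N^k(\rho_N-\rho_\infty)$ converges.

### B. A Rescaling Lemma

The next lemma transfers circulations from a subsequence of fleet sizes to all large fleet sizes. It relies on the approximation theorem of Malgrange, Ehrenpreis, and Palamodov ([12, Sections 7.6–7.7]; see also [13]):

> On an open convex subset of $\mathbb R^d$, every smooth solution of a finite homogeneous system of linear partial differential equations with constant coefficients is a limit, uniformly on compact sets, of exponential-polynomial solutions.

Let $I$ be a finite set. A *field* is a family $\mu=(\mu_i)_{i\in I}$ of finitely supported real functions on $\mathbb Z^d$. Let $\Delta=\{y\in\mathbb R^d_+:|y|\le1\}$.

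**Lemma 3.** *Let $\mathcal M$ be a translation-invariant linear space of fields, and let $\kappa_i$, $i\in I$, be integers. For $N$ in an infinite sequence, let $\mu^N\in\mathcal M$ be non-negative and supported in $N\Delta$. Let $\nu_i^N$ be the measure with mass $N^{\kappa_i}\mu^N_i(Y)$ at $Y/N$, and suppose that $\nu^N_i$ converges weakly to a finite measure $\nu_i$.*

*Let $\Omega\supset\Delta$ be bounded, open, and convex, and let $\chi$ be a smooth probability density with compact support and $\Delta+\operatorname{supp}\chi\subset\Omega$. Then, for every $\eta>0$ and all large integers $N$, there is $\tilde\mu\in\mathcal M$ supported in $N\Omega$ with*

$$\big|N^{d+\kappa_i}\tilde\mu_i(Y)-(\chi*\nu_i)(Y/N)\big|\le\eta\qquad\text{for all }i,Y.$$

*Proof.* A vector $q=(q_i)$ of polynomials has *weight* $w\in\mathbb Z$ if each $q_i$ is homogeneous of degree $w+\kappa_i$. A negative degree means $q_i=0$. Write $\langle q,b\rangle=\sum_{i,Y}q_i(Y)b_i(Y)$. For non-zero $b\in\mathcal M$, let $w(b)$ be the least weight of any $q$ with $\langle q,b\rangle\ne0$. Using multi-indices $\alpha$, define

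$$(L_b\psi)_i=\sum_{|\alpha|=w(b)+\kappa_i}\frac{1}{\alpha!}\Big(\sum_YY^\alpha b_i(Y)\Big)(-\partial)^\alpha\psi .$$

*Step 1: functions that can be approximated.* For $\psi\in C_c^\infty(\Omega)$, consider the field

$$\tilde\mu=N^{w(b)-d}\sum_{X\in\mathbb Z^d}\psi(X/N)\,b(\cdot-X).$$

It belongs to $\mathcal M$ and is supported in $N\Omega$ for large $N$. The moments of $b_i$ of order below $w(b)+\kappa_i$ vanish. Taylor's formula therefore gives, uniformly in $Y$,

$$N^{d+\kappa_i}\tilde\mu_i(Y)=(L_b\psi)_i(Y/N)+O(1/N).$$

So it suffices to show that $\chi*\nu$ lies in the closed linear span of the functions $L_b\psi$ in $C_0(\Omega)^I$.

*Step 2: duality.* Let $\zeta=(\zeta_i)$ be finite signed measures on $\Omega$ that annihilate every $L_b\psi$. By the Hahn–Banach theorem, we must show that $\zeta$ annihilates $\chi*\nu$. Put

$$\Phi_i(y)=\int\chi(y'-y)\,d\zeta_i(y').$$

These functions are smooth on the open convex set $\{y:y+\operatorname{supp}\chi\subset\Omega\}$, which contains $\Delta$. Taking $\psi=\chi(\cdot-y)$ shows that on this set

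$$L_b^*\Phi=0\qquad\text{for all non-zero }b\in\mathcal M, \tag{5}$$

where $L_b^*$ is the formal adjoint. The claim to be proved becomes $\sum_i\int\Phi_i\,d\nu_i=0$.

By the Hilbert basis theorem, (5) is equivalent to a finite subsystem. The approximation theorem thus lets us assume that $\Phi$ is an entire solution. The operator $L_b^*$ sends a vector of weight $w$ to a homogeneous polynomial of degree $w-w(b)$. Hence the part of each weight in the Taylor series of $\Phi$ also solves (5). This series converges uniformly on $\Delta$. Taking real and imaginary parts, we may assume that $\Phi$ is a real polynomial solution $q$ of some weight $w$.

*Step 3: polynomial solutions.* Let $\mathcal Q$ be the finite-dimensional span of the polynomial vectors of weight below $w$. Suppose a non-zero $b\in\mathcal M$ is annihilated by $\mathcal Q$. If $w(b)>w$, then $\langle q,b\rangle=0$ by definition. If $w(b)=w$, then $\langle q,b\rangle=L_b^*q=0$.

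By linear algebra, there is therefore $q'\in\mathcal Q$ with $\langle q,\cdot\rangle=\langle q',\cdot\rangle$ on $\mathcal M$. The masses of the $\nu_i^N$ are bounded, so $\langle q',\mu^N\rangle=O(N^{w-1})$. It follows that

$$\sum_i\int q_i\,d\nu_i=\lim N^{-w}\langle q,\mu^N\rangle=\lim N^{-w}\langle q',\mu^N\rangle=0.\qquad∎$$

### C. The Leading Constant

*Step 1: the scale of each variable.* Consider vectors $z=(x,u,g,\omega)\in\mathbb R^E\times\mathbb R^P\times\mathbb R\times\mathbb R$ with

$$r(x)-u=\omega\lambda,\qquad \sum_ex_e-g=\omega\rho_\infty. \tag{6}$$

Choose $\Gamma$ such that $\sigma_R-\rho_\infty\le\Gamma R^{-k}$ and $\rho_N-\rho_\infty\le\Gamma N^{-k}$ for large $R$ and $N$. Let $Z_R$ be the set of non-negative solutions of (6) with $\omega=1$, $x\in K_R$, and $g\le\Gamma R^{-k}$. For large $R$, these polytopes are non-empty and uniformly bounded.

By the parametric LP fact, the maximum of each coordinate $z_i$ over $Z_R$ is eventually zero or is $\Theta(R^{-\kappa_i})$ for an integer $\kappa_i$. Let $I$ be the set of coordinates of the second kind. It contains $g$ and $\omega$, with $\kappa_g=k$ and $\kappa_\omega=0$.

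Let $d=n-1$, and identify a vehicle distribution with its first $d$ entries. Let $\mathcal M$ consist of the signed fields whose edge components satisfy (2) on all of $\mathbb Z^d$ and whose totals satisfy (6). Components outside $I$ are read as zero. This linear space is translation-invariant. For large $R$, a circulation on $G_N$ whose totals extend to a point of $Z_R$ gives a non-negative element of $\mathcal M$ supported in $N\Delta$: place the masses $u$, $g$, and $\omega$ at the origin.

*Step 2: transfer to all fleet sizes.* Let $c_0=\liminf N^k(\rho_N-\rho_\infty)$, which is positive and finite. By Theorem 1, an optimal circulation on $G_N$ gives a point of $Z_N$, and hence a field $\mu^N$. The measures $\nu_i^N$ of Lemma 3 have bounded mass. Along a subsequence attaining $c_0$, they converge weakly to measures $\nu_i$, where $\nu_g$ has mass $c_0$ and $\nu_\omega$ has mass $1$.

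Fix $\epsilon>0$; constants below may depend on $\epsilon$, but not on $\eta$. Put

$$\Delta_\epsilon=\Big\{y\in\mathbb R^d:\ y_v>-\epsilon\text{ for all }v,\ \sum_vy_v<1+\epsilon\Big\}.$$

For every large $N$, Lemma 3 with $\Omega=\Delta_\epsilon$ gives $\tilde\mu\in\mathcal M$ supported in $N\Delta_\epsilon$, with $\tilde\mu_i\ge-\eta N^{-d-\kappa_i}$. By convergence of Riemann sums, its totals satisfy

$$g=(c_0+O(\eta))N^{-k},\qquad\omega=1+O(\eta). \tag{7}$$

*Step 3: restoring non-negativity.* Take $R=\lfloor\epsilon N\rfloor/\gamma$, and average over $i\in I$ a maximizer of $z_i$ in $Z_R$. By Theorem 1, this point comes from a non-negative $\mu^*\in\mathcal M$ supported in $\epsilon N\Delta$. Its totals are $\Theta(N^{-\kappa_i})$. Let

$$\mu^+=N^{-d}\sum_{X\in N\Delta_{2\epsilon}\cap\mathbb Z^d}\mu^*(\cdot-X).$$

This field is supported in $N\Delta_{3\epsilon}$ and has totals $O(N^{-\kappa_i})$. At each lattice point of $N\Delta_\epsilon$, the component $\mu_i^+$ equals $N^{-d}$ times the total of $\mu^*_i$. Hence $\tilde\mu+C\eta\mu^+$ is non-negative for a suitable constant $C$, and it still satisfies (7).

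*Step 4: fitting into a fleet.* Given a large fleet size $N'$, take $N=\lfloor N'/(1+4n\epsilon)\rfloor$. Translate the field from Step 3 by $\lceil4\epsilon N\rceil$ in each of the $d$ coordinates. On its support, each of the first $d$ vertiports has more than $\epsilon N$ of the $N'$ vehicles, and the last has more than $\epsilon N-d$.

By (1), its edge components form a circulation on $G_{N'}$. Dividing by $\omega$ and using (6), we obtain $\rho_{N'}-\rho_\infty\le g/\omega$. Therefore

$$\limsup_{N'\to\infty}\,(N')^k(\rho_{N'}-\rho_\infty)\le(1+4n\epsilon)^k(c_0+O(\eta)).$$

Letting $\eta\to0$ and then $\epsilon\to0$ proves convergence. The theorem follows with $c=c_0/\rho_\infty^2$. ∎

## Appendix IV. Proof of Theorem 3

*Step 1: perturbing the demand.* Fix a basis of (4) that is optimal for all large $R$. Its dual feasibility does not involve $\lambda$. Its basic variables and objective value have Laurent expansions in $1/R$ whose coefficients are rational linear forms in $\lambda$.

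Let $\lambda'$ be close to $\lambda$ and lie in the smallest rational subspace containing $\lambda$. Every coefficient that vanishes at $\lambda$ also vanishes at $\lambda'$. The leading coefficients of the basic variables keep their signs, and so does the coefficient of $R^{-k}$ in the objective. The basis is thus optimal for $\lambda'$ when $R$ is large. Consequently, $\lambda'$ has support $\Lambda$ and exponent $k$, and $\rho_\infty(\lambda')=y\cdot\lambda'$ for a fixed $y\in\mathbb Q^\Lambda$.

*Step 2: the general bound.* By Step 1, we may assume that $\lambda$ is rational. For a simple cycle $C$ of $G_N$, let $T_C$ be its length and $f_C$ its count vector restricted to $\Lambda$. Both are integral and $O(N^{n-1})$, because $G_N$ has $O(N^{n-1})$ nodes. We have

$$\rho_N=\min\Big\{\sum_Cz_CT_C:\ \sum_Cz_Cf_C-u=\lambda,\ z\ge0,\ u\ge0\Big\}. \tag{8}$$

The count vector of a cycle is balanced at every vertiport, and the balanced vectors form a space of dimension $|P|-n+1$. A basis of (8) therefore contains at most $m=\min\{|\Lambda|,|P|-n+1\}$ cycle columns. Its other columns are signed unit vectors, so its determinant is $O(N^{(n-1)m})$.

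By Cramer's rule, $\rho_N$ is a rational number with denominator $O(N^{(n-1)m})$. It differs from the fixed rational number $\rho_\infty$, so the difference is at least a positive constant times $N^{-(n-1)m}$. Hence $k\le(n-1)m$. Finally, $|P|\le n(n-1)$ gives $m\le(n-1)^2$.

*Step 3: rationally independent demands.* In this case, Step 1 applies throughout a neighborhood of $\lambda$ in $\mathbb R^\Lambda$. The function $\rho_\infty$ is convex and non-decreasing on $\mathbb R_+^\Lambda$, as a limit of such functions. Hence $y\ge0$ and $y\cdot f_C\le\rho_\infty(f_C)\le T_C$. An optimal solution of (8) satisfies

$$\rho_N-\rho_\infty=\sum_Cz_C\,(T_C-y\cdot f_C)+\sum_{p\in\Lambda}u_p\,y_p .$$

Since $y$ is rational, each coefficient $T_C-y\cdot f_C$ or $y_p$ is either zero or at least a fixed positive constant. Set to zero the variables with positive coefficients, and let $\lambda'$ be the resulting value of $\sum_Cz_Cf_C-u$. Then

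$$\|\lambda'-\lambda\|_\infty=O\big(N^{n-1}(\rho_N-\rho_\infty)\big)=O(N^{n-1-k}).$$

If $k>n-1$, then $\lambda'$ lies in the neighborhood for large $N$. The remaining variables show that $\rho_N(\lambda')\le y\cdot\lambda'=\rho_\infty(\lambda')$. Thus a finite fleet attains the limit for $\lambda'$, contradicting Step 1. ∎

## Appendix V. Proof of Theorem 4

We call a sequence of consecutive non-idle steps a *stretch*, and write it as a word whose letters are routes.

*Lower bound on $\rho_N$.* Consider a tour with $f_p>0$ flights on $p$ and $\iota\ge1$ idle steps. Balance at $u$ and $w$ shows that it has $f_p$ flights of type $g$ and $f_p$ flights of type $h$. Its length is $3f_p+\iota$.

Within a stretch, record $(Y_k,\dots,Y_1)$ after each flight of type $g$. Between two such flights, any flights of type $h$ form a single run of some $h_i$, followed by $g_{i+1}$. The recorded vector therefore increases strictly in lexicographic order. So a stretch has at most $\binom{N+k}{k}$ flights of type $g$. Read cyclically, the tour has at most $\iota$ maximal stretches. Lemma 1 now gives

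$$\rho_N\ge3+\binom{N+k}{k}^{-1}.$$

*Upper bound on $\rho_N$.* Reserve $B+1$ vehicles at each vertiport, and put the other $M=N-O(1)$ at $u$. Let $y_i$ be the number above the reserve at vertiport $i$. Starting from $y=0$, repeat the following *odometer rule*. If $|y|<M$, fly $p\,g_1$. Otherwise, let $i$ be the least index with $y_i>0$, and:

- if $i<k$, fly $p\,h_i^{y_i}g_{i+1}$;
- if $i=k$, fly $h_k^M$ and idle for one step.

This timetable is conflict-free and satisfies (1). It visits every non-negative integer vector with $|y|\le M$ in lexicographic order, and then returns to zero. One period has $\binom{M+k}{k}-1$ flights on $p$ and one idle step. Thus

$$\rho_N\le3+\Big(\binom{M+k}{k}-1\Big)^{-1}.$$

The two bounds give $\rho_N=3+(k!+o(1))N^{-k}$. Taking reciprocals completes the proof. ∎

## Appendix VI. Proof of Theorem 5

### A. The Network

Let $d=n-2$. Write $k=d_1+\dots+d_m$ with $1\le d_j\le d$ and $m\le d^2$. The vertiports are $0,1,\dots,d$ and $z$. The set $P_0$ of *main* routes consists of all ordered pairs of distinct vertiports in $\{0,\dots,d\}$. There are four further routes:

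$$\mathsf t=(z,0),\qquad\mathsf m=(0,z),\qquad\mathsf a=(z,1),\qquad\mathsf b=(1,z).$$

For $i\in[d]$, let $\varepsilon_i\in\mathbb Z^{P_0}$ equal $1$ on $(0,i)$, $-1$ on $(i,0)$, and $0$ elsewhere. The balanced vectors in $\mathbb R^{P_0}$ with zero sum form a rational space of dimension $d^2-1$. Choose linearly independent integer vectors $u_1,\dots,u_{m-1}$ in it, and put $u_0=0$.

We introduce $m$ groups of *labels*. Each label $\alpha$ carries a vector $v_\alpha$ with zero sum. Group $j$ is as follows.

| Label | Range | Kind | Vector |
|---|---|---|---|
| $G_{j,i}$ | $i\in[d_j]$ | ordinary | $\varepsilon_i-u_{j-1}$ |
| $H_{j,i}$ | $i\in[d_j]$ | ordinary | $-\varepsilon_i-u_{j-1}$ |
| $G_{j,d_j+1}$ | only if $j<m$ | final | $u_j$ |

A $G$-label may be followed by any label of its group. The label $H_{j,i}$ may be followed only by itself or by $G_{j,i+1}$, if that label exists.

Number the labels $1,\dots,J$. Choose an integer $\beta$ such that all entries of every $\beta\mathbf 1+v_\alpha$ are at least $J$. Put $\ell=\beta|P_0|\ge2$ and $L=(J+1)\ell$. Let $w_\alpha$ be a word of $\ell$ main routes with count vector $\beta\mathbf 1+v_\alpha$. Choose it so that its first $J$ letters are $(0,1)$, except for the $\alpha$-th, which is $(1,0)$. The *block* of label $\alpha$ is the word

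$$\mathsf t\;\mathsf a^{\alpha\ell}\;\mathsf m\;\mathsf b^{L}\;\mathsf a^{L-\alpha\ell}\;w_\alpha ,$$

of length $\Pi=2L+2+\ell$. We number its positions from $0$.

Let $\lambda$ equal $1$ on $\mathsf t$ and $\mathsf m$, $L$ on $\mathsf a$ and $\mathsf b$, and $\beta$ on the main routes. Then $\lambda$ is balanced, $|\lambda|=\Pi$, and block $\alpha$ has count vector $\lambda+v_\alpha$. In net terms, an ordinary block $G_{j,i}$ moves two vehicles from $0$ to $i$, a block $H_{j,i}$ moves two back, and a final block moves none.

A *legal word* is a concatenation of blocks that obeys the succession rule. Apply Lemma 2 with all triples $(p,q,j)$, $p\ne q$, $j\in[2\Pi]$, such that $q$ never occurs $j$ positions after $p$ in a legal word. Legal words are then conflict-free. Conversely, every conflict-free stretch has the following property:

> (∗) Two different letters at distance $j\le2\Pi$ also occur, in the same order and at distance $j$, in some legal word.

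### B. The Structure of Stretches

**Lemma 4.** *Every stretch in a walk of $G_N$ consists of a prefix of length $O(N)$, a possibly empty legal word, and a suffix of length at most $\Pi+1$.*

*Proof.* We prove three claims, which together give the lemma.

*Claim 1: if $\mathsf{ta}$ occupies positions $0,1$ and the stretch reaches position $\Pi+1$, then positions $0,\dots,\Pi-1$ form a block, followed by $\mathsf{ta}$.*

By (∗), a letter other than $\mathsf t$ at position $j\in[\Pi+1]$ occurs at position $j\bmod\Pi$ of some block. Suppose the next $\mathsf t$ is at a position $j<\Pi$. The letter before it must be main, so $j\ge2L+3$. Position $2L+1$ then holds an $\mathsf a$ at distance at most $\ell$ before this $\mathsf t$, contradicting (∗). Thus the next $\mathsf t$ is at position $\Pi$. Position $\Pi+1$ cannot hold $\mathsf t$, because it is $\ell+1$ steps after a main letter. It therefore holds $\mathsf a$.

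Positions $1,\dots,2L+1$ now hold letters from $\{\mathsf a,\mathsf m,\mathsf b\}$, and position $L+1$ holds $\mathsf b$. Since $\mathsf{ab}$ is excluded, the first of these letters other than $\mathsf a$ is an $\mathsf m$. Its position is $\alpha\ell+1$ for some label $\alpha$.

A second $\mathsf m$ would be at position $\alpha'\ell+1$ with $\alpha'>\alpha$. The letter at position $\alpha'\ell$ cannot be $\mathsf m$, and is at most $L$ steps after the first $\mathsf m$, so it would be $\mathsf b$. But $\mathsf{bm}$ is excluded. Hence $\mathsf m$ occurs once. By (∗), it is followed by $\mathsf b^L\mathsf a$, and the letters up to position $2L+1$ remain $\mathsf a$.

For $i\in[\ell]$, position $2L+1+i$ holds a main letter at distance $2L+i-\alpha\ell<\Pi$ after the $\mathsf m$. In a legal word, such a pair lies in one block, and its distance determines both $i$ and $\alpha$. This letter is therefore the $i$-th letter of $w_\alpha$.

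*Claim 2: consecutive blocks $\alpha,\alpha'$ obey the succession rule.*

The $\alpha$-th letter of $w_\alpha$ is $(1,0)$. It lies $\ell+2+\alpha'\ell-\alpha<\Pi$ steps before the next $\mathsf m$. In a legal word, such a pair lies in consecutive blocks. Its distance determines the index $\alpha$ of the main letter and the label $\alpha'$ of the second block. Only $w_\alpha$ has $(1,0)$ at index $\alpha$. By (∗), $\alpha'$ may follow $\alpha$.

*Claim 3: a stretch without $\mathsf{ta}$ has length $O(N)$.*

By (∗) at distance one, such a stretch is a word in $\mathsf a,\mathsf m,\mathsf b$, followed by a word in main letters, followed by a run of $\mathsf t$. Any of these parts may be empty. A run of one route has length at most $N$, since it drains its origin. This bounds the third part.

In the first part, no flight goes to vertiport $0$, so $\mathsf m$ occurs at most $N$ times. Every run of $\mathsf b$, except possibly an initial one, follows an $\mathsf m$ and has length at most $L$ by (∗). Thus $\mathsf b$ occurs $O(N)$ times. Since $0\le Y_1\le N$, so does $\mathsf a$.

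In a legal word, two main letters are never $\ell$ or $\ell+1$ apart. In the second part, letters $j$ and $j+1$ therefore both equal letter $j+\ell+1$, whenever it exists. Apart from its last $\ell$ letters, this part is a run of one route. ∎

### C. Lower Bound on $\rho_N$

Take a tour with length $T$, count vector $f\ge A\lambda$, and $\iota\ge1$ idle steps. Put

$$D=T-A\Pi=\iota+|f-A\lambda|.$$

Apply Lemma 4 to its at most $D$ maximal stretches. Let $x_\alpha$ count the blocks of label $\alpha$ in the resulting legal words. Then

$$\sum_\alpha x_\alpha(\lambda+v_\alpha)=A\lambda+O(ND).$$

Let $X_j$ and $F_j$ count the ordinary and final blocks of group $j$, with $F_m=0$. The vectors $\lambda,\varepsilon_1,\dots,\varepsilon_d,u_1,\dots,u_{m-1}$ are linearly independent. Comparing coefficients gives

$$A=\sum_j(X_j+F_j)+O(ND),\qquad F_j=X_{j+1}+O(ND)\quad(j<m). \tag{9}$$

Deleting the final blocks splits the legal words of group $j$ into at most $F_j+D$ pieces. Within a piece, $(Y_{d_j},\dots,Y_1)$ increases lexicographically from the end of one $G$-block to the end of the next, as in Appendix V. A piece thus has at most $(N+1)^{d_j}$ $G$-blocks. Its $H$-blocks outnumber its $G$-blocks by at most $N$, since $0\le Y_0\le N$. Hence

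$$X_j=O\big(N^{d_j}(F_j+D)\big).$$

Using (9) and downward induction on $j$, we get $X_j=O(N^{d_j+\dots+d_m}D)$, and then $A=O(N^kD)$. Since $T/A=\Pi+D/A$, Lemma 1 shows that $\rho_N-\Pi$ is at least a positive constant times $N^{-k}$.

### D. Upper Bound on $\rho_N$

Let $M=\lfloor N/4\rfloor$. For large $N$, place at least $B+\Pi$ vehicles at every vertiport and $2M$ more at vertiport $0$. For each group $j$, run the odometer rule of Appendix V with $d_j$ digits, each unit representing two vehicles. Omit the flights $p$, and replace $g_i$ and $h_i$ by the blocks $G_{j,i}$ and $H_{j,i}$. Replace the idle step by the final block if $j<m$, and by $2\Pi$ idle steps if $j=m$.

The resulting periodic timetable is conflict-free and satisfies (1), so one period is a closed walk in $G_N$. It has

$$Z_j=2\Big(\binom{M+d_j}{d_j}-1\Big)=\Theta(N^{d_j})$$

ordinary blocks, and the terms $\pm\varepsilon_i$ cancel. Its count vector is

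$$(Z_j+1)\lambda-Z_ju_{j-1}+u_j\quad\text{if }j<m,\qquad Z_m\lambda-Z_mu_{m-1}\quad\text{if }j=m.$$

Give the $j$-th walk the weight $Z_{j+1}\cdots Z_m$, which is $1$ for $j=m$. In the sum, all the $u_j$ cancel. We obtain a circulation with count vector $A\lambda$, where $A\ge Z_1\cdots Z_m=\Theta(N^k)$. Only the last walk has idle steps, so the total weight is $A\Pi+2\Pi$. Thus $\rho_N\le\Pi+O(N^{-k})$.

The two bounds give $\rho_\infty=\Pi$ and $\rho_N-\rho_\infty=\Theta(N^{-k})$. The fleet exponent is therefore $k$. ∎
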